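\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\proj}{P_{\one^\perp}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\artanh}{artanh}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Exact Sub-Gaussian Tensorization for Weighted Sums\\ of Exchangeable Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the optimal sub-Gaussian constant for arbitrarily weighted sums of a randomly permuted population. Once the population size $N$ exceeds an absolute constant, it equals $N/(N-1)$ times the optimal variance proxy of a single draw, for every real population. Consequently, any sub-Gaussian bound for one draw extends to all signed weights with exactly the finite-population correction of the variance. In particular, linear rank statistics with strictly sub-Gaussian scores are strictly sub-Gaussian, and the optimal constant in the exchangeable Hoeffding inequality follows as a special case. The proof shows that the extremal weights of a counterexample must have ties, and then excludes ties using Alexandrov's inequality for permanents and a compactness argument.
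\end{abstract}

\section{Introduction}

A centered random variable $Z$ is sub-Gaussian with variance proxy $s^2$ if its moment generating function (MGF) satisfies $\E[e^{tZ}]\le e^{s^2t^2/2}$ for all $t\in\R$. The notion is useful largely because it tensorizes. If $\sigma^2$ is the smallest variance proxy of $Z$ and $Z_1,\ldots,Z_n$ are independent copies, then for all $w\in\R^n$ and $\lambda\in\R$,
\begin{align}
\E\Biggl[\exp\biggl\{\lambda\sum_{i=1}^n w_iZ_i\biggr\}\Biggr]
\le
\exp\Bigl\{\frac{\lambda^2}{2}\sigma^2\|w\|_2^2\Bigr\}.
\label{eq:iid}
\end{align}
A one-dimensional calculation thus gives the optimal constant for all weights at once. The inequalities of \citet{hoeffding1963} and \citet{kearns1998} for i.i.d.\ variables are two instances. A third is the strictly sub-Gaussian case $\sigma^2=\Var(Z)$, in which the MGF of every weighted sum is bounded by that of its normal approximation.

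In permutation tests, rank tests and randomized experiments, the variables are only exchangeable. Given its unordered values, an exchangeable vector of length $N$ is a uniformly random arrangement of a fixed population. For nonnegative weights, negative association \citep{joagdev1983} shows that \eqref{eq:iid} still holds, although without the finite-population correction that \citet{serfling1974} and \citet{bardenet2015} obtained for bounded unweighted sums. Test statistics, however, are usually contrasts, whose weights have both signs. For such weights \eqref{eq:iid} is false in general.

Two kinds of substitute are known. The first replaces $\sigma^2$ by its worst case over a range. For variables in $[-1,1]$, \citet{barber2024} proved \eqref{eq:iid} with $1+O((\log N)/N)$ in place of $\sigma^2$. \citet{lee2026} lowered this to $1+3/(2N)+O(N^{-2})$ and asked for the optimal first-order coefficient. The second kind retains the variance proxy of the population. The permanent inequality of \citet{carlen2006} gives \eqref{eq:iid} with $2\sigma^2$, and its sharp form, due to \citet{bristiel2024}, gives the inflation factor
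\begin{align}
\frac{N\log N}{\log N!}=1+\frac{1+o(1)}{\log N}.
\label{eq:bc}
\end{align}
To our knowledge, this is the best factor previously available for general populations and weights.

We show that the correct factor is
\begin{align*}
K_N=\frac{N}{N-1},
\end{align*}
for every population of size $N\ge N_0$, where $N_0$ is an absolute constant. This is the factor that appears in the covariance of a sample drawn without replacement. It is optimal for each population separately, and no condition is placed on the range, the shape or the ties of either the population or the weights.

We take from \citet{lee2026} the idea of studying the distinct values, or levels, of an extremal weight vector through its optimality conditions. Their reduction to two levels holds on every sphere of weights and relies on the population being binary. It fails for general populations, since on large spheres the extremal direction approaches a rearrangement of the population itself. We therefore work only at the radius where the sub-Gaussian bound is attained. There, the convexity of $y\mapsto\cosh\sqrt y$ turns the first-order conditions into a lower bound on the MGF of one draw. This settles the problem whenever some nonzero weight occurs exactly once (Proposition~\ref{prop:ties}), and the rest of the proof deals with ties.

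Bernstein-type bounds for permuted sums, which depend on both the variance and the range, form a separate line of work \citep{goldstein2014,albert2019,barber2024}. Range-based bounds have also been developed for exchangeable tensors and matrices by \citet{cheng2026}, and for infinitely exchangeable sequences by \citet{lin2026}.

Section~\ref{sec:main} presents the theorem and its consequences. Its proof occupies Section~\ref{sec:proof} and draws on lemmas established in Section~\ref{sec:aux}. The corollaries and a lower bound for general arrays are proved in Section~\ref{sec:cor}.

\section{Main Results}\label{sec:main}

Throughout, $N\ge2$ and $\pi$ is a uniformly random permutation of $[N]=\{1,\ldots,N\}$. We write $\proj$ for the orthogonal projection of $\R^N$ onto the subspace $\one^\perp$ of vectors with zero sum. A vector $w\in\R^n$ with $n\le N$ is extended by zeros to $\widetilde w\in\R^N$. For a population $b\in\R^N$ with mean $\bar b$, set
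\begin{align*}
M_b(t)=\frac1N\sum_{j=1}^N e^{t(b_j-\bar b)},
\qquad
\sigma^2(b)=\sup_{t\ne0}\frac{2\log M_b(t)}{t^2},
\qquad
v(b)=\frac1N\sum_{j=1}^N(b_j-\bar b)^2.
\end{align*}
Thus $\sigma^2(b)$ is the optimal variance proxy of one draw, and $v(b)\le\sigma^2(b)$. We call $b$ \emph{strictly sub-Gaussian} if equality holds.

\begin{theorem}\label{thm:main}
There is an absolute constant $N_0$ with the following property. For all $N\ge N_0$, all $b\in\R^N$, all $n\le N$, all $w\in\R^n$ and all $\lambda\in\R$,
\begin{align*}
\E\Biggl[\exp\biggl\{\lambda\sum_{i=1}^n w_i(b_{\pi(i)}-\bar b)\biggr\}\Biggr]
\le
\exp\Bigl\{\frac{\lambda^2}{2}\,\frac{N}{N-1}\,\sigma^2(b)\,\|\proj\widetilde w\|_2^2\Bigr\}.
\end{align*}
For every $b$, the constant $\frac{N}{N-1}\sigma^2(b)$ is the smallest one for which this holds for all $w$ and $\lambda$.
\end{theorem}

The weighted sum has variance $K_Nv(b)\|\proj\widetilde w\|_2^2$. The theorem says that replacing $v(b)$ by $\sigma^2(b)$ in this classical formula always produces a valid variance proxy. Conditioning gives a version for exchangeable variables that requires neither boundedness nor moments.

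\begin{corollary}\label{cor:exch}
Let $N\ge N_0$, let $X=(X_1,\ldots,X_N)$ be real-valued and exchangeable with average $\bar X_N$, and let $S=\sum_{i=1}^n w_i(X_i-\bar X_N)$. Then for all $\lambda\in\R$ and $\varepsilon\in(0,1)$,
\begin{gather*}
\E\Bigl[\exp\Bigl\{\lambda S-\frac{\lambda^2}{2}K_N\sigma^2(X)\|\proj\widetilde w\|_2^2\Bigr\}\Bigr]\le1,\\
\mP\Bigl\{S>\sigma(X)\|\proj\widetilde w\|_2\sqrt{2K_N\log(1/\varepsilon)}\Bigr\}\le\varepsilon.
\end{gather*}
\end{corollary}

For strictly sub-Gaussian populations, the usual normal and chi-square approximations become MGF bounds with no inflation.

\begin{corollary}\label{cor:strict}
Let $N\ge N_0$, let $b$ be nonconstant and strictly sub-Gaussian, and put $Y_i=b_{\pi(i)}-\bar b$.
\begin{enumerate}
\item[(1)] For every nonconstant $a\in\R^N$, the sample correlation $r$ between $a$ and $Y$ satisfies
\begin{align*}
\E\bigl[e^{\lambda\sqrt{N-1}\,r}\bigr]\le e^{\lambda^2/2}\quad(\lambda\in\R),
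\qquad
\mP\{\sqrt{N-1}\,r\ge x\}\le e^{-x^2/2}\quad(x\ge0).
\end{align*}
\item[(2)] If $\Pi$ is the orthogonal projection onto a $k$-dimensional subspace of $\one^\perp$, then the statistic $H=(N-1)\|\Pi Y\|_2^2/\|Y\|_2^2$ satisfies $\E[e^{\lambda H}]\le(1-2\lambda)^{-k/2}$ for $0\le\lambda<1/2$.
\end{enumerate}
The ranks $b=(1,\ldots,N)$ are strictly sub-Gaussian, so (1) covers Spearman's rho and (2) covers the Kruskal--Wallis statistic.
\end{corollary}

Taking $a$ to be a coordinate vector shows that strict sub-Gaussianity is also necessary for the MGF bound in (1).

\paragraph{Comparison with Theorem~1 of \citet{lee2026}.}
Hoeffding's lemma gives $\sigma^2(b)\le1$ on $[-1,1]^N$, so for large $N$ Corollary~\ref{cor:exch} contains their inequality. The gain can be substantial. For ranks, $\sigma^2(b)$ is about one third of its range-based bound, and for a binary population with a small proportion $p$ of ones, the ratio is of order $1/\log(1/p)$. Maximizing over $b$ also identifies their constant $C_N^\star$, the smallest $C$ such that $\E[e^{\lambda S}]\le\exp\{C\lambda^2\|\proj\widetilde w\|_2^2/2\}$ for all exchangeable $X\in[-1,1]^N$, all weights and all $\lambda$.

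\begin{corollary}\label{cor:hoeffding}
For $N\ge N_0$,
\begin{align*}
C_N^\star=
\begin{cases}
\dfrac{N}{N-1}, & N\text{ even},\\[1em]
\dfrac{1}{(N-1)\artanh(1/N)}, & N\text{ odd}.
\end{cases}
\end{align*}
In particular, $C_N^\star=1+N^{-1}+O(N^{-2})$.
\end{corollary}

\paragraph{Optimality for General Arrays.}
The inequality of \citet{bristiel2024} applies to any sum $\sum_i A_{i\pi(i)}$, and bounds its variance proxy by \eqref{eq:bc} times the sum of the proxies of its terms. In that generality the logarithmic loss is real, so any proof of Theorem~\ref{thm:main} has to use the product form $A_{ij}=w_ib_j$.

\begin{proposition}\label{prop:arrays}
Let $N\ge3$ and let $A$ be the identity matrix. The optimal variance proxy of $\sum_i(A_{i\pi(i)}-1/N)$ is at least
\begin{align*}
\frac{(N-1)^2\log(N-1)}{(N-2)\log N!}=1+\frac{1+o(1)}{\log N}
\end{align*}
times the sum of the optimal variance proxies of its $N$ terms.
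\end{proposition}

\begin{remark}
The proof uses compactness and gives no numerical value for $N_0$. We conjecture that Theorem~\ref{thm:main} holds for all $N\ge2$, but we have not proved this. Using \eqref{eq:bc} for $N<N_0$ shows that the inequality holds for all $N\ge2$ with $1+c_0/N$ in place of $K_N$, for an absolute constant $c_0$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
We first attach an extremal weight vector to any counterexample and describe its levels. We then let $N\to\infty$ along a sequence of counterexamples. The spread of the weights tends to infinity, to a positive number or to zero, and each case leads to a contradiction.

\paragraph{Reduction to an extremal pair.}
We may assume that $\bar b=0$ and $b\ne0$. Write $K=K_N$, $M=M_b$, $Y_i=b_{\pi(i)}$ and $\Phi(x)=\E[e^{x^\top Y}]$, and let $e_1,\ldots,e_N$ be the standard basis. The function $\Phi$ is symmetric and satisfies $\Phi(x)=\Phi(\proj x)$. The theorem asserts that
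\begin{align*}
\tau^2:=\sup_{0\ne x\in\one^\perp}\frac{2\log\Phi(x)}{\|x\|_2^2}
\end{align*}
equals $K\sigma^2(b)$. Since $\Phi(te_1)=M(t)$ and $K\|\proj e_1\|_2^2=1$, we always have $\tau^2\ge K\sigma^2(b)$.

Suppose that this inequality is strict, and rescale $b$ so that $\tau^2=K$. Then
\begin{align}
v(b)\le\sigma^2(b)<1.
\label{eq:strict}
\end{align}
The ratio defining $\tau^2$ tends to $Kv(b)<K$ as $x\to0$, because $\Cov(Y)=Kv(b)\proj$. It tends to zero as $\|x\|_2\to\infty$, because $Y$ is bounded. The supremum is therefore attained at some nonzero $a\in\one^\perp$, which is a global maximizer on $\R^N$ of
\begin{align*}
L(x)=\log\Phi(x)-\frac K2\|\proj x\|_2^2.
\end{align*}
We call such a pair $(b,a)$ \emph{extremal}. We must show that none exists when $N$ is large.

Let $\E_a$ denote expectation under the law of $\pi$ tilted by $e^{a^\top Y}/\Phi(a)$. The conditions $\nabla L(a)=0$ and $L(a+h)\le L(a)$ read
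\begin{align}
\E_a[Y]=Ka,
\qquad
\E_a\bigl[e^{h^\top(Y-Ka)}\bigr]\le\exp\Bigl\{\frac K2\|\proj h\|_2^2\Bigr\}
\quad\text{for all }h\in\R^N.
\label{eq:opt}
\end{align}

\paragraph{Levels of the extremal weights.}
A \emph{level} is a value $\ell$ taken by a coordinate of $a$. It is \emph{repeated} if its multiplicity $n_\ell$ is at least two. For $i\ne j$, put
\begin{align*}
D_{ij}=Y_i-Y_j,
\qquad
\gamma_{ij}=\tfrac12\E_a[D_{ij}^2].
\end{align*}
If $a_i=a_j=\ell$, then $D_{ij}$ is symmetric, and its law depends only on $\ell$. We set $d_\ell=K-\gamma_{ij}$. Taking $h$ to be a small multiple of $e_i-e_j$ in \eqref{eq:opt} shows that $0\le d_\ell\le K$. Summing over ordered pairs gives $\sum_{i\ne j}\gamma_{ij}=N^2v(b)<N(N-1)K$, and hence
\begin{align}
\sum_{(i,j):\,a_i\ne a_j}(\gamma_{ij}-K)\le\sum_{\ell\text{ repeated}}n_\ell^2\,d_\ell.
\label{eq:balance}
\end{align}
Every term on the left is nonnegative by Lemma~\ref{lem:pair}.

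By Proposition~\ref{prop:ties}, every nonzero level $\ell$ is repeated, and
\begin{align}
\E_a\bigl[e^{tD_{ij}}\bigr]<1+Kt^2
\qquad\text{for }t=K\ell,\quad a_i=a_j=\ell,\quad i\ne j.
\label{eq:tie}
\end{align}
By Lemma~\ref{lem:large}, there is a repeated level $\beta$ with $n_\beta\ge cN$ and $\beta^2\le1/c$, where $c>0$ is absolute. Let $\alpha$ be a level farthest from $\beta$, and let $\Delta=|\alpha-\beta|>0$. Being the largest or the smallest coordinate of $a$, the level $\alpha$ is nonzero and therefore repeated.

\paragraph{Passage to the limit.}
Suppose that extremal pairs exist along a sequence $N\to\infty$. We suppress the dependence on $N$ and pass to subsequences freely. Put $U_i=Y_i-K\beta$. By \eqref{eq:opt}, we may assume that $\beta$ converges, that $\Delta\to\Delta_*\in[0,\infty]$, and that the common tilted law of the $U_k$ with $a_k=\beta$ converges weakly to a law $\mu$. This law is centered and satisfies
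\begin{align}
\psi(s):=\log\int e^{sx}\,d\mu(x)\le\frac{s^2}{2}\qquad(s\in\R).
\label{eq:psi}
\end{align}
Let $\mu_s$ have density $e^{sx-\psi(s)}$ with respect to $\mu$. Lemma~\ref{lem:chaos} states that finitely many coordinates $U_i$ with $a_i-\beta\to s_i\in\R$ are asymptotically independent with laws $\mu_{s_i}$, with convergence of moments and exponential moments. It also states that each such limit $s$ satisfies
\begin{align}
\psi(s)=s^2/2,\qquad\psi'(s)=s.
\label{eq:tangent}
\end{align}
The lemma applies along every subsequence and to every choice of indices. Its conclusions are therefore uniform over the indices when $\Delta_*<\infty$.

\paragraph{Large spread: $\Delta_*=\infty$.}
Let $t=K\alpha$, so that $|t|\to\infty$, and let $i\ne j$ be indices at level $\alpha$. If $a_k=\beta$, then $a+t(e_k-e_i)$ is a rearrangement of $a+u(e_i-e_k)$, where $u=\beta+t-\alpha=o(|t|)$. The symmetry of $\Phi$ and Jensen's inequality give
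\begin{align*}
\E_a\bigl[e^{tD_{ki}}\bigr]=\E_a\bigl[e^{uD_{ik}}\bigr]\ge e^{uK(\alpha-\beta)}=e^{o(t^2)}.
\end{align*}
There are at least $cN$ such indices $k$, and $\sum_{k=1}^Ne^{tY_k}=NM(t)\le Ne^{t^2/2}$. Summing over $k$ yields
\begin{align*}
\E_a\bigl[e^{-tY_i}\bigr]\ge e^{-t^2/2+o(t^2)}.
\end{align*}
On the other hand, $\E_a[Y_i]=\E_a[Y_j]=t$ and $K\|\proj(e_i+e_j/2)\|_2^2\le5/4$, so \eqref{eq:opt} gives $\E_a[e^{-tY_i-tY_j/2}]\le e^{-7t^2/8}$. By H\"older's inequality and \eqref{eq:tie},
\begin{align*}
\E_a\bigl[e^{-tY_i}\bigr]
\le
\E_a\bigl[e^{tD_{ji}}\bigr]^{1/3}\,\E_a\bigl[e^{-tY_i-tY_j/2}\bigr]^{2/3}
\le
(1+Kt^2)^{1/3}e^{-7t^2/12}.
\end{align*}
The two bounds are incompatible because $7/12>1/2$.

\paragraph{Moderate spread: $0<\Delta_*<\infty$.}
We may assume that the empirical distribution of the numbers $a_i-\beta$ converges to a compactly supported law $Q$. Its mean is $m=-\lim\beta$, it satisfies $Q(\{0\})\ge c$, and \eqref{eq:tangent} holds at every point of its support. We first show that $Q$ is a point mass.

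Write $f_s(x)=e^{sx-s^2/2}$ and $f=\int f_s\,dQ(s)$. By \eqref{eq:tangent} and \eqref{eq:psi}, we have $\int f\,d\mu=1$ and $\int f_m\,d\mu\le1$. Passing to the limit in $N^{-1}\sum_i\E_a[e^{hY_i}]=M(h)\le e^{h^2/2}$ gives
\begin{align*}
\int e^{h(x-m)-h^2/2}f(x)\,d\mu(x)\le1\qquad(h\in\R).
\end{align*}
For $h=s-m$, the exponential factor equals $f_s/f_m$. Integrating over $s\sim Q$ gives $\int f^2/f_m\,d\mu\le1$, and therefore
\begin{align*}
\int\frac{(f-f_m)^2}{f_m}\,d\mu\le1-2+1=0.
\end{align*}
Thus $f=f_m$ on the support of $\mu$, and in particular $\psi(m)=m^2/2$.

Suppose that $Q$ is not a point mass. Then $f/f_m$ is strictly convex, so $\mu$ is supported on at most two points. The nonpositive function $\psi(s)-s^2/2$ vanishes at $m$ and at the two extreme points of the support of $Q$. These are three distinct zeros of multiplicity at least two, so $\psi''-1$ has at least four zeros by Rolle's theorem. For a law on at most two points, however, $\psi''(s)$ has the form $c_1^2/\cosh^2(c_1s+c_2)$, which equals one at most twice. Hence $Q$ is a point mass, necessarily at zero, and $\beta\to0$.

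We may now assume that $\alpha-\beta$ and $K\alpha$ both tend to some $s\in\{-\Delta_*,\Delta_*\}$. Applying Lemma~\ref{lem:chaos} to two indices at level $\alpha$, the limit of \eqref{eq:tie} is
\begin{align*}
\int f_s^2\,d\mu=\int e^{sx}\,d\mu_s(x)\int e^{-sx}\,d\mu_s(x)\le1+s^2.
\end{align*}
By \eqref{eq:tangent}, $\int f_s\,d\mu=1$ and $\int xf_s\,d\mu=s$. It follows that
\begin{align*}
0\le\int\bigl(f_s(x)-1-sx\bigr)^2\,d\mu(x)\le s^2\bigl(\Var(\mu)-1\bigr).
\end{align*}
Since \eqref{eq:psi} gives $\Var(\mu)\le1$, we conclude that $\Var(\mu)=1$ and that $f_s(x)=1+sx$ on the support of $\mu$. The support therefore consists of two points. A centered law of variance one satisfying \eqref{eq:psi} has third moment zero, so $\mu$ is uniform on $\{-1,1\}$. Then $\psi'(s)=\tanh s\ne s$, contradicting \eqref{eq:tangent}.

\paragraph{Small spread: $\Delta_*=0$.}
Put $\theta=(3-\int x^4\,d\mu)/12$. By Lemma~\ref{lem:small}, $\Var(\mu)=1$, so that $\theta\le1/6$, and
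\begin{align}
d_\ell=(\theta+o(1))(\ell-\beta)^2,
\qquad
d_\beta=(\theta+o(1))(\ell-\beta)^2,
\label{eq:deficits}
\end{align}
uniformly over repeated levels $\ell\ne\beta$. By Lemma~\ref{lem:chaos}, uniformly over $i\ne j$, the sixth moment of $D_{ij}$ is bounded and
\begin{align}
\frac{\E_a[D_{ij}^4]}{24}\to\frac{2\int x^4\,d\mu+6}{24}=\frac12-\theta\ge\frac13.
\label{eq:fourth}
\end{align}

Inserting $\cosh x\ge1+x^2/2+x^4/24$ into \eqref{eq:tie} gives $d_\ell\ge(1/3-o(1))\ell^2$ at every repeated level, including $\beta$; for $\ell=0$ this is trivial. Together with \eqref{eq:deficits}, we obtain
\begin{align}
\max\{\ell^2,\beta^2\}\le(3\theta+o(1))(\ell-\beta)^2\le\bigl(\tfrac12+o(1)\bigr)(\ell-\beta)^2
\label{eq:sides}
\end{align}
for all repeated $\ell\ne\beta$. The left side is at least $(\ell-\beta)^2/4$, so $\theta>0$. It is at least $(\ell-\beta)^2$ when $\ell\beta\ge0$, so $\ell$ and $\beta$ have opposite signs for large $N$. The second relation in \eqref{eq:deficits} now shows that $\ell-\beta=(1+o(1))(\alpha-\beta)$, uniformly over these levels.

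Let $p=1-n_\beta/N$. At most one coordinate of $a$ lies outside the repeated levels, so $\sum_ia_i=0$ implies $|\beta|=(p+o(1))\Delta$ and $|\alpha|=(1-p+o(1))\Delta$. By \eqref{eq:sides}, $\max\{p,1-p\}\le2^{-1/2}+o(1)$. Since $2^{-1/2}(1-2^{-1/2})>1/5$, for large $N$ we have
\begin{align}
p(1-p)>1/5.
\label{eq:p}
\end{align}

Finally, let $\delta=a_i-a_j\ne0$. Lemma~\ref{lem:pair}, the expansion $\tanh x=x-x^3/3+O(|x|^5)$ and \eqref{eq:fourth} give
\begin{align*}
\gamma_{ij}-K
=\E_a\Bigl[\frac{D_{ij}^2}{2}-\frac{D_{ij}\tanh(\delta D_{ij}/2)}{\delta}\Bigr]
=\Bigl(\frac12-\theta+o(1)\Bigr)\delta^2.
\end{align*}
On the left of \eqref{eq:balance}, keep only the pairs with exactly one index at level $\beta$. On the right, use \eqref{eq:deficits} and $\sum_{\ell\ne\beta}n_\ell^2\le p^2N^2$. After division by $N^2\Delta^2$, this gives
\begin{align*}
2p(1-p)\Bigl(\frac12-\theta\Bigr)\le\bigl(p^2+(1-p)^2\bigr)\theta+o(1).
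\end{align*}
Equivalently, $p(1-p)\le\theta+o(1)\le1/6+o(1)$, which contradicts \eqref{eq:p}.

All three cases are impossible, so extremal pairs exist for only finitely many $N$.
\end{proof}

\section{Auxiliary Results and Proofs}\label{sec:aux}

Until Section~\ref{sec:cor}, $(b,a)$ is an extremal pair and the notation is that of Section~\ref{sec:proof}. The only external tool is the following inequality of \citet{alexandrov1938}; see \citet{vanlint1981} for a proof in this form.

\begin{lemma}\label{lem:alexandrov}
Let $y,r_3,\ldots,r_N\in\R^N$ have positive entries and let $x\in\R^N$. The permanents of the matrices with the indicated rows satisfy
\begin{align*}
\per(x,x,r_3,\ldots,r_N)\,\per(y,y,r_3,\ldots,r_N)\le\per(x,y,r_3,\ldots,r_N)^2.
\end{align*}
\end{lemma}

The next lemma records what the first-order condition says about two coordinates at different levels.

\begin{lemma}\label{lem:pair}
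Let $\delta=a_i-a_j\ne0$ and $D=D_{ij}$. Then $\E_a[D\tanh(\delta D/2)]=K\delta$ and $\gamma_{ij}-K\ge\delta^2/6$. Moreover,
\begin{align}
\E_a\bigl[e^{tD}\bigr]\ge1+Kt(t+\delta)\qquad\text{for all }t\in\R.
\label{eq:pair}
\end{align}
\end{lemma}

\begin{proof}
Exchanging $\pi(i)$ and $\pi(j)$ changes the sign of $D$, and $e^{a^\top Y}$ equals $e^{\delta D/2}$ times a factor that the exchange preserves. Given $|D|$, the two signs of $D$ thus have tilted probabilities proportional to $e^{\pm\delta|D|/2}$. Consequently,
\begin{align*}
K\delta=\E_a[D]=\E_a[D\tanh(\delta D/2)],
\qquad
\E_a\bigl[e^{tD}\bigr]=\E_a\biggl[\frac{\cosh((\delta+2t)D/2)}{\cosh(\delta D/2)}\biggr].
\end{align*}
The function $y\mapsto\cosh(\sqrt y\,D/2)$ is a power series with nonnegative coefficients, so it is convex on $[0,\infty)$. Its tangent at $y=\delta^2$ gives
\begin{align*}
\frac{\cosh((\delta+2t)D/2)}{\cosh(\delta D/2)}\ge1+t(t+\delta)\,\frac{D\tanh(\delta D/2)}{\delta}.
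\end{align*}
Taking expectations proves \eqref{eq:pair}.

For $x>0$, the bound $\sinh x\le xe^{x^2/6}$ implies $(1-x^2/3)\sinh^2x\le x^2$, which rearranges to $\tanh x\le x/\sqrt{1+2x^2/3}$. Since $y\mapsto y/\sqrt{1+\delta^2y/3}$ is concave on $[0,\infty)$,
\begin{align*}
K\le\E_a\biggl[\frac{D^2/2}{\sqrt{1+\delta^2D^2/6}}\biggr]\le\frac{\gamma_{ij}}{\sqrt{1+\delta^2\gamma_{ij}/3}}.
\end{align*}
Hence $\gamma_{ij}\ge K$ and $\gamma_{ij}^2-K^2\ge\delta^2\gamma_{ij}/3$. Dividing by $\gamma_{ij}+K\le2\gamma_{ij}$ gives the remaining claim.
\end{proof}

We come to the step that produces the exact constant. Because $K=N/(N-1)$, the lower bounds \eqref{eq:pair} cancel when summed over the coordinates.

\begin{proposition}\label{prop:ties}
Every nonzero level $\ell$ is repeated and satisfies \eqref{eq:tie}.
\end{proposition}

\begin{proof}
Fix $i$ with $a_i=\ell$ and put $t=K\ell\ne0$. By \eqref{eq:opt}, $\E_a[e^{-tY_i}]\le e^{-t^2/2}$, and by \eqref{eq:strict}, $M(t)<e^{t^2/2}$. The sum $\sum_je^{tY_j}=NM(t)$ does not depend on $\pi$, so
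\begin{align*}
\sum_{j\ne i}\bigl(\E_a[e^{tD_{ji}}]-1\bigr)=NM(t)\,\E_a[e^{-tY_i}]-N<0.
\end{align*}
Also $\sum_{j\ne i}(t+a_j-\ell)=(N-1)t-N\ell=0$. Therefore
\begin{align*}
\sum_{j\ne i}\Bigl(\E_a[e^{tD_{ji}}]-1-Kt(t+a_j-\ell)\Bigr)<0.
\end{align*}
By \eqref{eq:pair}, every term with $a_j\ne\ell$ is nonnegative. So there is an index $j\ne i$ with $a_j=\ell$ whose term is negative, and this is \eqref{eq:tie}.
\end{proof}

Two of the remaining lemmas use a Taylor expansion of $L$ on a block of coordinates. Given $R\subset[N]$, let $a^R$ be obtained from $a$ by replacing the coordinates in $R$ by their average. For $h\in\one^\perp$ supported on $R$, put $\Psi(h)=L(a^R+h)-L(a)$. This function is symmetric in the coordinates in $R$ and is maximized at $h^*=a-a^R$. We have
\begin{align}
\Psi(h)=\log\E_a\bigl[e^{(h-h^*)^\top(Y-Ka)}\bigr]-\frac K2\|h-h^*\|_2^2.
\label{eq:block}
\end{align}
By Jensen's inequality and \eqref{eq:opt}, the expectation lies between $1$ and $e^{\|h-h^*\|_2^2}$. Hence the derivatives of $\Psi$ of order at most five are bounded on $\{\|h-h^*\|_2\le1\}$ by a constant depending only on $|R|$. Writing $\partial_{ij}$ for the derivative in the direction $e_i-e_j$, with $i\ne j$ in $R$, we also have
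\begin{align}
\partial_{ij}\Psi(h^*)=0,
\qquad
\partial_{ij}^2\Psi(h^*)=-2d_\ell\quad\text{if }a_i=a_j=\ell.
\label{eq:blockder}
\end{align}
Finally, a symmetric polynomial of degree at most three on a zero-sum hyperplane is a linear combination of $1$, $\sum_ih_i^2$ and $\sum_ih_i^3$. The third-order Taylor polynomial of $\Psi$ at zero can thus be written as $\sum_{i\in R}q(h_i)$, where $q$ has degree at most three.

This expansion forces a positive fraction of the weights to coincide.

\begin{lemma}\label{lem:large}
There are absolute constants $A,c>0$ such that $d_\ell+d_{\ell'}\le A(\ell-\ell')^2$ for any two distinct repeated levels, and such that some repeated level $\beta$ satisfies $n_\beta\ge cN$ and $\beta^2\le1/c$.
\end{lemma}

\begin{proof}
Let $\delta=\ell-\ell'$. Since $d_\ell+d_{\ell'}\le2K\le4$, we may assume $|\delta|\le1$. Let $R$ contain two indices from each of the two levels, so that $h^*=(\delta,\delta,-\delta,-\delta)/2$ on $R$. Taylor's theorem and \eqref{eq:blockder} give, with absolute implied constants,
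\begin{align*}
q'(\delta/2)-q'(-\delta/2)=O(|\delta|^3),
\quad
d_\ell=-q''(\delta/2)+O(\delta^2),
\quad
d_{\ell'}=-q''(-\delta/2)+O(\delta^2).
\end{align*}
As $q''$ is affine, $q''(\delta/2)+q''(-\delta/2)=2\{q'(\delta/2)-q'(-\delta/2)\}/\delta=O(\delta^2)$. This proves the first claim.

By Proposition~\ref{prop:ties}, there are at least two repeated levels, and together the repeated levels contain at least $N-1$ coordinates. For a repeated level $\ell$, let $\delta_\ell>0$ be its distance to the nearest other repeated level. Lemma~\ref{lem:pair}, \eqref{eq:balance} and the first claim yield
\begin{align*}
\frac16\sum_{\ell\text{ repeated}}n_\ell(N-1-n_\ell)\delta_\ell^2
\le
A\sum_{\ell\text{ repeated}}n_\ell^2\delta_\ell^2.
\end{align*}
Some repeated level $\beta$ must then satisfy $N-1-n_\beta\le6An_\beta$, so $n_\beta\ge cN$ with $c=1/(2+12A)$. Moreover, $n_\beta\beta^2\le\|Ka\|_2^2=\|\E_a[Y]\|_2^2\le Nv(b)<N$.
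\end{proof}

The last two lemmas concern the sequence of extremal pairs fixed in Section~\ref{sec:proof}. The first uses the familiar principle that a law of large numbers for exchangeable variables implies asymptotic independence \citep{sznitman1991}. Here the law of large numbers comes from Lemma~\ref{lem:alexandrov}.

\begin{lemma}\label{lem:chaos}
Fix $r\ge1$, and let $i_1,\ldots,i_r$ be distinct indices, depending on $N$, with $a_{i_j}-\beta\to s_j\in\R$. Under the tilted law, $(U_{i_1},\ldots,U_{i_r})$ converges weakly to $\mu_{s_1}\otimes\cdots\otimes\mu_{s_r}$, and expectations of continuous functions of at most exponential growth converge as well. Each $s_j$ satisfies \eqref{eq:tangent}.
\end{lemma}

\begin{proof}
By \eqref{eq:opt}, for every $i$ and every $h\in\R$,
\begin{align}
\E_a[U_i]=K(a_i-\beta),
\qquad
\E_a[e^{hU_i}]\le\exp\{hK(a_i-\beta)+h^2/2\}.
\label{eq:ui}
\end{align}
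This supplies all the uniform integrability needed below.

Let $k\ne l$ be indices at level $\beta$ and let $g$ be any real function. Apply Lemma~\ref{lem:alexandrov} with $y_j=e^{\beta b_j}$, with $x_j=g(b_j-K\beta)y_j$, and with the remaining rows $(e^{a_ib_j})_{j\in[N]}$ for $i\notin\{k,l\}$. The result is
\begin{align}
\E_a[g(U_k)g(U_l)]\le\bigl(\E_a[g(U_k)]\bigr)^2.
\label{eq:negcov}
\end{align}

Let $B$ be the set of indices at level $\beta$ other than $i_1,\ldots,i_r$, so that $|B|\to\infty$. Put $s=a_{i_1}-\beta$. Let $\phi$ be bounded and continuous, and let $G$ be a fixed bounded continuous function of $(U_{i_2},\ldots,U_{i_r})$. For $k\in B$, the weight $e^{a^\top Y+sU_k}$ is symmetric in the coordinates $i_1$ and $k$. Exchanging them and averaging over $k$ gives
\begin{align*}
\E_a\biggl[\phi(U_{i_1})\,G\cdot\frac1{|B|}\sum_{k\in B}e^{sU_k}\biggr]
=
\E_a\biggl[G\cdot\frac1{|B|}\sum_{k\in B}\phi(U_k)e^{sU_k}\biggr].
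\end{align*}
By \eqref{eq:ui} and \eqref{eq:negcov}, both averages have variance $O(1/|B|)$. Their means converge to $e^{\psi(s_1)}$ and $e^{\psi(s_1)}\int\phi\,d\mu_{s_1}$, respectively. Therefore
\begin{align*}
\E_a[\phi(U_{i_1})G]-\E_a[G]\int\phi\,d\mu_{s_1}\to0,
\end{align*}
and the convergence follows by induction on $r$.

Taking limits in \eqref{eq:ui} gives $\psi'(s_j)=s_j$ and $\psi(s_j+h)-\psi(s_j)\le hs_j+h^2/2$. The choice $h=-s_j$ shows that $\psi(s_j)\ge s_j^2/2$, and \eqref{eq:psi} gives equality.
\end{proof}

When the weights merge, the limit law alone carries too little information. The following lemma recovers what is needed by rescaling the block expansion to a quartic with two maxima of equal height.

\begin{lemma}\label{lem:small}
If $\Delta_*=0$, then $\Var(\mu)=1$, and \eqref{eq:deficits} holds uniformly over repeated levels $\ell\ne\beta$.
\end{lemma}

\begin{proof}
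Lemma~\ref{lem:large} gives $d_\beta\le A\Delta^2\to0$, while Lemma~\ref{lem:chaos} gives $K-d_\beta\to\Var(\mu)$. Hence $\Var(\mu)=1$, and the fourth cumulant of $\mu$ is $-12\theta$.

Along any subsequence, choose a repeated level $\ell\ne\beta$ for each $N$ and put $\delta=\ell-\beta\to0$. By Lemma~\ref{lem:large}, we may assume that $d_\beta/\delta^2\to x_0$ and $d_\ell/\delta^2\to x_1$. It suffices to prove that $x_0=x_1=\theta$.

Fix $r\ge1$, and let $R$ consist of two indices at level $\ell$ and $r+1$ indices at level $\beta$. By \eqref{eq:block}, the fourth derivatives of $\Psi$ at $h^*$ are given by the joint fourth cumulants of $(U_i)_{i\in R}$. By Lemma~\ref{lem:chaos}, these converge to the cumulants of independent variables with law $\mu$. Since $h^*\to0$ and the fifth derivatives are bounded, the quartic Taylor term of $\Psi$ at zero converges to $-(\theta/2)\sum_{i\in R}h_i^4$.

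Write the weights in $R$ as $\beta+\delta z_i$. Then $z$ ranges over the hyperplane $\sum_iz_i=2$, we have $h_i=\delta\{z_i-2/(r+3)\}$, and the maximizer is $z^*=(1,1,0,\ldots,0)$. Taylor's theorem gives
\begin{align}
\delta^{-4}\Psi(h)=c_N+\sum_{i\in R}g_N(z_i)+o(1),
\label{eq:rescaled}
\end{align}
where $c_N$ is a constant and $g_N$ is a polynomial with $g_N^{(4)}\equiv-12\theta$. The error and its first two derivatives in $z$ tend to zero uniformly on bounded sets. Since $\sum_iz_i$ is fixed, we may subtract an affine function from $g_N$ and assume that $g_N(0)=g_N'(0)=0$.

By \eqref{eq:blockder}, we have $g_N'(1)\to0$, $g_N''(0)\to-x_0$ and $g_N''(1)\to-x_1$. Thus $g_N$ converges to a polynomial $g$ satisfying
\begin{align*}
g(0)=g'(0)=g'(1)=0,
\qquad
g''(0)=-x_0,
\qquad
g''(1)=-x_1,
\qquad
g^{(4)}\equiv-12\theta.
\end{align*}
These conditions determine $g$, so it does not depend on $r$. The corrected trapezoid rule, which is exact for cubics, applied to $g''$ and to $g'$ on $[0,1]$ gives
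\begin{align*}
x_0+x_1=2\theta,
\qquad
g(1)=\frac{x_1-x_0}{12}.
\end{align*}

We now compare $z^*$ with two other points of the hyperplane. For the first, raise one zero to $1$ and lower the other $r$ zeros to $-1/r$. For the second, lower one of the ones to $0$ and raise $r$ of the original zeros to $1/r$. The maximality of $z^*$ and \eqref{eq:rescaled} give
\begin{align*}
g(1)+r\,g(-1/r)\le0,
\qquad
-g(1)+r\,g(1/r)\le0.
\end{align*}
Letting $r\to\infty$ shows that $g(1)=0$. Hence $x_0=x_1=\theta$.
\end{proof}

\subsection{Proofs of the Corollaries and of Proposition~\ref{prop:arrays}}\label{sec:cor}

We use the known fact that a centered Bernoulli$(p)$ variable has optimal variance proxy
\begin{align}
\frac{1-2p}{2\log\{(1-p)/p\}},
\label{eq:ks}
\end{align}
interpreted by continuity at $p\in\{0,1/2,1\}$ \citep{kearns1998,buldygin2013}.

\begin{proof}[Proof of Corollary~\ref{cor:exch}]
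Take $\pi$ independent of $X$. The vector $(X_{\pi(1)},\ldots,X_{\pi(N)})$ has the same law as $X$, and permuting changes neither $\bar X_N$ nor $\sigma^2(X)$. Apply Theorem~\ref{thm:main} and Chernoff's bound conditionally on $X$, and then take expectations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strict}]
Put $W=Y/\sqrt{K_Nv(b)}$. Theorem~\ref{thm:main} states that $\E[e^{x^\top W}]\le e^{\|x\|_2^2/2}$ for $x\in\one^\perp$. Part (1) follows because $\sqrt{N-1}\,r=(\proj a)^\top W/\|\proj a\|_2$. For part (2), note that $H=\|\Pi W\|_2^2$. If $\xi$ is an independent standard Gaussian vector in $\R^N$, then
\begin{align*}
\E[e^{\lambda H}]=\E\bigl[e^{\sqrt{2\lambda}\,(\Pi\xi)^\top W}\bigr]\le\E\bigl[e^{\lambda\|\Pi\xi\|_2^2}\bigr]=(1-2\lambda)^{-k/2}.
\end{align*}
For the ranks, Euler's product formula gives
\begin{align*}
M_b(t)=\frac{\sinh(Nt/2)}{N\sinh(t/2)}=\prod_{j\ge1,\ N\nmid j}(1+\omega_jt^2)
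\end{align*}
with positive summable coefficients $\omega_j$. Comparing the terms in $t^2$ shows that $\sum_j\omega_j=v(b)/2$, so $M_b(t)\le e^{v(b)t^2/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hoeffding}]
Corollary~\ref{cor:exch} and the optimality statement in Theorem~\ref{thm:main} give $C_N^\star=K_N\max_{b\in[-1,1]^N}\sigma^2(b)$. As a supremum of convex functions, $\sigma^2$ is convex, so the maximum is attained on $\{-1,1\}^N$. By \eqref{eq:ks}, a sign vector with mean $m$ has $\sigma^2(b)=m/\artanh m$, which equals one at $m=0$ and decreases in $|m|$. The smallest possible $|m|$ is $0$ for even $N$ and $1/N$ for odd $N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:arrays}]
The centered sum equals $N-1$ with probability $1/N!$. Any variance proxy $s^2$ therefore satisfies $t(N-1)-\log N!\le s^2t^2/2$ for all $t$, which means $s^2\ge(N-1)^2/(2\log N!)$. By \eqref{eq:ks} with $p=1/N$, the optimal proxies of the $N$ terms add up to $(N-2)/\{2\log(N-1)\}$. Taking the ratio and applying Stirling's formula proves the claim.
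\end{proof}

\end{document}
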